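# Who Starves Whom? A Threshold Law for Gradient Starvation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the theory of Gradient Starvation, one feature *starves* another if strengthening the first lowers the trained network's response to the second. The original theorem treats two weakly coupled features. We ask what pattern this relation forms among all the features, and answer for Gaussian classes with any covariance, dimension and positive weight decay. Two numbers decide every pair. A feature whose strength is below the lower number is starved by every other feature, while features above the upper number *feed* one another. The graphs that can arise are exactly the threshold graphs. We also find how deep starvation can go. Relative to square loss, the worst case is the ratio of the optimal to the best linear mean-square error in predicting the label. Spectral Decoupling replaces this floor by one that does not depend on the data, which we also determine exactly.

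## 1 Introduction

In 1934, Gause reported that when two species of *Paramecium* share a food supply, one drives the other out. Ecologists also know the opposite interaction, in which one species helps another. To understand a community, one has to know which pairs do which.

The features of a classifier also share a resource, the gradient of the loss. Pezeshki et al. [1] made their competition precise for linearized networks. They defined features through the singular value decomposition of the tangent feature matrix, and said that feature $i$ starves feature $j$ when $\partial z_j^*/\partial s_i^2<0$. Here $s_i$ is a strength and $z_j^*$ is a response at the training optimum. For two features, to first order in their coupling, they showed that the stronger starves the weaker. They suggested that the reasoning extends to higher dimensions.

Their definition attaches a graph to every learning problem, with an edge wherever one feature starves another. We determine this graph for Gaussian classes, without a perturbative approximation. Our contributions are:

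- We prove a sign law that decides every pair from its two strengths and two global levels (Thm. 1).
- We show that the possible starvation graphs are exactly the threshold graphs (Cor. 1).
- We give sharp bounds on the depth of starvation, without and with Spectral Decoupling (Thms. 2 and 3).
- We transfer the sign law to large training sets, including overparameterized ones (Prop. 1).

We begin with an example, then state the results and discuss earlier work. All proofs are in App. A.

## 2 Starving and Feeding: A simple example

Take Gaussian classes with four features of strengths $s=(8,4,2,1)$, each having correlation $1/\sqrt8$ with the label. For large weight decay, Eq. 5 below shows that $i$ starves $j$ exactly when $s_is_j<85/8$.

| Effect of row on column | $s=8$ | $s=4$ | $s=2$ | $s=1$ |
|---|---|---|---|---|
| $s=8$ | | feeds | feeds | starves |
| $s=4$ | feeds | | starves | starves |
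| $s=2$ | feeds | starves | | starves |
| $s=1$ | starves | starves | starves | |

### 2.1 Consequences

**Being stronger is not enough.** The third feature is starved by the second and helped by the first.

**The victims are nested.** Weaker features take part in more of the competition, and the weakest is starved by all the others. We will see that the nesting holds at every weight decay.

## 3 Theoretical Results

As in [1], we study binary classification with a linearized network at its training optimum. We replace the two-feature assumption by a Gaussian one. This is exact for a linear model on two Gaussian classes with opposite means and a common covariance. For a nonlinear network it is a model of the tangent features.

### 3.1 Problem Setup and Starvation Graph Definition

Let $y\in\{\pm1\}$ be the label, $\phi$ the tangent feature vector and $\hat y=\theta\cdot\phi$ the logit. The vector $\phi$ lies in a Euclidean or separable Hilbert space. **We assume that $y\phi$ is Gaussian with mean $\bar\phi\ne0$.** The population version of the singular value decomposition is

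$$
y\phi=\sum_j s_jU_jV_j,\qquad \mathbb E[U_iU_j]=\delta_{ij},
$$

with orthonormal features $V_j$ and strengths $s_j>0$. The response to feature $j$ is $z_j=s_jV_j\cdot\theta$.

We orient each feature so that its label correlation $b_j=\mathbb EU_j$ is nonnegative. Then

$$
U\sim\mathcal N(b,\ I-bb^\top),\qquad 0<\|b\|\le1,\qquad \|\bar\phi\|^2=\sum_jb_j^2s_j^2 .
$$

The case $\|b\|=1$ is that of linearly separable classes. In that case we assume that the features with $b_j>0$ do not all have the same strength. When $\|b\|<1$, put

$$
\mathrm{snr}=\frac{\|b\|^2}{1-\|b\|^2},\qquad \varepsilon=\mathbb P\big(G>\sqrt{\mathrm{snr}}\big),
$$

where $G$ is standard normal. For balanced classes, $\varepsilon$ is the error of the best linear classifier.

Let $\ell(m)=\log(1+e^{-m})$ and $\lambda>0$. In terms of responses, the objective $\mathbb E\ell(y\hat y)+\frac\lambda2\|\theta\|^2$ is

$$
\mathbb E\,\ell(z\cdot U)+\frac12\sum_jp_jz_j^2,\qquad p_j=\frac{\lambda}{s_j^2}.\tag{1}
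$$

It has a unique minimizer $z^*$. As in [1], strengths are varied with $U$ and $V$ fixed.

**Definition 1.** For $i\ne j$, feature $i$ *starves* feature $j$ if $\partial z_j^*/\partial s_i^2<0$, and *feeds* it if this derivative is positive. The *starvation graph* has an edge wherever one feature starves another.

### 3.2 Training Optimum

The margin $m=z\cdot U$ is normal, with mean $\mu=b\cdot z$ and variance $v=\|z\|^2-\mu^2$. With $\sigma$ the sigmoid, define

$$
F(\mu,v)=\mathbb E\sigma(-m),\qquad f(\mu,v)=\mathbb E\sigma'(m),\qquad c=F+\mu f .
$$

Primes on functions of $(\mu,v)$ denote derivatives in $\mu$, so $F'=-f$.

**Lemma 1.** *We have $-\partial_{z_j}\mathbb E\ell(z\cdot U)=cb_j-fz_j$. At the optimum,*

$$
z_j^*=\frac{c\,b_j}{f+p_j},\qquad \mu>0,\qquad 0<vf<\mu F.\tag{2}
$$

Thus $cb_j$ is the gradient available to a feature that has not been learned. Features with $b_j=0$ have zero response and affect no others, so we discard them.

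### 3.3 The Threshold Law

**Theorem 1 (Threshold law).** *There are levels $\tau_-$ and $\tau_+$, depending on the data and on $\lambda$, with $0<2\tau_-<\tau_+$, such that for all $i\ne j$,*

$$
\operatorname{sign}\frac{\partial z_j^*}{\partial s_i^2}
=\operatorname{sign}\Big[(s_i^2-\tau_-)(s_j^2-\tau_-)-(\tau_+-\tau_-)^2\Big].\tag{3}
$$

*The upper level satisfies $\tau_+<\|\bar\phi\|^2$. If $\|b\|<1$, it also satisfies $\tau_+<2\lambda\,\mathrm{snr}/\varepsilon$. Finally, the value of $c$ at the optimum strictly decreases in every strength.*

The law has three immediate consequences.

1. A feature with $s_j^2\le\tau_-$ is starved by every other feature. If there are infinitely many features, all but finitely many are of this kind.
2. Any two features with $s^2<\tau_+$ starve each other.
3. Any two features with $s^2>\tau_+$ feed each other. In particular, features with $s^2\ge\|\bar\phi\|^2$ do so at every weight decay, however unequal their strengths.

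The picture in [1] is therefore correct for the weak end of the spectrum and reversed for the strong end. With finitely many features and overlapping classes, starvation disappears entirely once $\lambda\le\varepsilon\min_js_j^2/(2\,\mathrm{snr})$.

The delicate part of Thm. 1 is $\tau_->0$. It rests on the following inequality for the logistic-normal integral.

**Lemma 2.** *Let $r=f/F$ and $a=-f'/f$. For $v>0$ and $\mu>v/2$,*

$$
\frac{\mu a'}{a}+\frac{\mu r'}{r}+\frac{a\,(\mu-vr)^2}{\mu+1/r}>1.\tag{4}
$$

A finite graph is a *threshold graph* [2] if its vertices have real weights $\omega_j$ such that $i$ and $j$ are adjacent exactly when $\omega_i+\omega_j>0$.

**Corollary 1.** *A finite graph is the starvation graph of some Gaussian problem if and only if it is a threshold graph. With finitely many features and all sufficiently large $\lambda$,*

$$
\operatorname{sign}\frac{\partial z_j^*}{\partial s_i^2}=\operatorname{sign}\big(s_is_j-\|\bar\phi\|^2\big)\tag{5}
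$$

*whenever the right side is nonzero.*

Eq. 5 also shows that the bound $\tau_+<\|\bar\phi\|^2$ is sharp.

### 3.4 Depth of Starvation

The natural baseline is the square loss $(m-2)^2/8$. Up to a constant, this is the quadratic Taylor polynomial of $\ell$ at zero. Its responses

$$
z_j^{\rm sq}=\frac{b_j/2}{1/4+p_j}
$$

do not depend on the other features. Let

$$
\mathrm{mmse}=\mathbb E\operatorname{sech}^2\big(\mathrm{snr}+\sqrt{\mathrm{snr}}\,G\big).
$$

This is the least mean-square error in estimating a uniform random sign through a Gaussian channel [3]. The least error of a linear estimator is $1/(1+\mathrm{snr})$.

**Theorem 2 (Depth).** *If $\|b\|<1$, then for all strengths, all $\lambda>0$ and every feature,*

$$
(1+\mathrm{snr})\,\mathrm{mmse}\ <\ \frac{z_j^*}{z_j^{\rm sq}}\ <\ 1+\mathrm{snr}.
$$

*For each value of $\mathrm{snr}$, both constants are optimal, already with two features.*

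As $\varepsilon\to0$, the lower constant is asymptotic to $2\pi\varepsilon\log(1/\varepsilon)$. Severe starvation therefore requires nearly separable classes. A large disparity in strength cannot produce it alone.

### 3.5 Spectral Decoupling

Spectral Decoupling (SD) [1] penalizes the logits by $\frac\nu2\mathbb E\hat y^2=\frac\nu2\|z\|^2$. If weight decay is removed at the same time, the strengths vanish from Eq. 1 for any loss. To see what the logit penalty itself contributes, we keep $\lambda>0$. The baseline $z_j^{\rm sq}$ receives the same penalty, so $p_j$ becomes $p_j+\nu$ in both models.

**Theorem 3 (Spectral Decoupling).** *Let $\nu>0$, and let $m_\nu$ solve $\nu m_\nu=\sigma(-m_\nu)$.*

*(a) If $\|b\|<1$, any two features with $\nu s^2\ge\lambda\,\mathrm{snr}$ feed each other.*

*(b) For every Gaussian problem, including separable ones, and every feature,*

$$
\frac{z_j^*}{z_j^{\rm sq}}>2\sigma(-m_\nu)\big(1+m_\nu\sigma(m_\nu)\big).
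$$

*This constant is optimal.*

Without SD, the infimum of this ratio over all problems is zero. With SD it is asymptotic to $2\nu\log^2(1/\nu)$ for small $\nu$, and is already about $0.77$ at $\nu=0.1$.

## 4 Finite Training Sets

Draw $n$ independent examples and replace expectations by sample averages. This gives the objects of [1], with their $s_j$ and $z_j$ divided by $\sqrt n$ and their $\lambda$ divided by $n$.

**Proposition 1.** *Fix $\lambda>0$. Let $i\ne j$ be features with $b_i,b_j>0$ whose squared strengths are simple eigenvalues of $\mathbb E\phi\phi^\top$. The empirical value of $\partial z_j^*/\partial s_i^2$ converges almost surely to its population value.*

Every nonzero sign in Eq. 3 for such a pair is thus eventually the sign seen on the training set. This includes feature distributions of infinite rank. For these, the empirical matrix $U$ is $n\times n$ and the model is overparameterized at every $n$.

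## 5 Related Work and Discussion

**On gradient starvation.** The term is due to Tachet des Combes et al. [4]. The definition and the two-feature theorem come from [1]. That theorem concerns a specific $2\times2$ matrix $U$, so our results do not contradict it. Puli et al. [5] give a shortcut problem outside its regime and analyze it through margins. Hermann et al. [6] and Lim et al. [7] relate shortcuts to tangent kernel spectra. Lampinen et al. [8] observe both suppression and inflation of features in trained networks. We know of no earlier description of the starvation graph for Gaussian classes.

**On the depth of starvation.** The closest precedent for Thm. 2 is due to Qiu et al. [9]. They show that a learned Boolean shortcut of accuracy $p$ slows the learning of a core feature by the factor $4p(1-p)$, which is also a mean-square error. Thm. 2 concerns the optimum, allows all features to adapt, and is sharp over all spectra.

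**On Gaussian classes.** The ridge form in Eq. 2 is known. Mai and Liao [10] prove a high-dimensional version for general convex losses. What is new here is the sign of the change in the solution when a strength varies. The symmetry of that sign in $i$ and $j$ is the usual symmetry of an inverse Hessian, known in economics as Slutsky symmetry.

**On logit penalties.** Beck et al. [11] show that logit regularization selects Fisher's direction on Gaussian data. Holstege et al. [12] identify SD with a ridge penalty on whitened data, which is the substitution we use in Sect. 3.5. Thm. 3 adds the exact worst-case protection that SD gives in the presence of weight decay.

**On the tools.** We use the normal scale mixture representation of the logistic law [13]. Lemma 4 combines the sign-change method of Karlin and Novikoff [14] with a differential comparison of the kind used for Mills' ratio [15].

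**On scope.** Our results concern optima rather than training trajectories, and they use Gaussianity throughout. Prop. 1 fixes the feature distribution and $\lambda$ as $n$ grows. It does not cover proportional asymptotics or the max-margin limit at fixed $n$.

## 6 Conclusion

For Gaussian classes, starvation follows a threshold law: weak features compete and strong features reinforce each other. The overlap of the classes fixes how deep starvation can go. A logit penalty bounds this depth uniformly over all Gaussian problems.

## A Proofs of the Theorems and Lemmas

Throughout, $r=f/F$ and $a=-f'/f$. We also write

$$
R=\frac1r,\qquad g=\mu+R=\frac cf,\qquad k=\mu-vr,\qquad K=\mu-va,\qquad \delta=\frac{a-\mu a'}{a^2}.
$$

Differentiation gives $r'=r(r-a)$ and $f''=(a^2-a')f$. Both $F$ and $f$ solve the heat equation $\partial_v=\frac12\partial_\mu^2$.

### A.1 Lemma 1: Training Optimum

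Let $w=z-\mu b=\operatorname{Cov}(U,m)$. Gaussian integration by parts gives

$$
\nabla\mathbb E\ell=-Fb+fw,\qquad
\nabla^2\mathbb E\ell=fI+f'(bw^\top+wb^\top)+f''ww^\top.\tag{6}
$$

The first identity gives the stated gradient and the formula for $z^*$.

Put $\Gamma=\sum_jb_j^2/(f+p_j)$, so that $0<f\Gamma<1$. The equation $\mu=c\Gamma$ reads $\mu(1-f\Gamma)=F\Gamma$. Hence $\mu>0$ and $c>0$.

Next, $v>0$ by Cauchy–Schwarz, because either $\|b\|<1$ or $z^*$ is not parallel to $b$. Finally, the inner product of the stationarity equation with $z^*$ gives $\mu F-vf=\sum_jp_jz_j^{*2}>0$. ∎

### A.2 First-Order Bounds

**Lemma 3.** *Let $\mu,v>0$.*

*(i) We have $a'>0$, $\ 0<a\le\tanh(K/2)$ and $r-a\ge2(1-r)/(2+v)>0$.*

*(ii) We have $k>0$ if and only if $\mu>v/2$, and then $\frac12<r\le\sigma(k)$. At $\mu=v/2$ we have $r=\frac12$.*

*Proof.* Let $\psi$ be smooth and strictly convex with bounded derivatives. Write $\langle\cdot\rangle$ for averages under $\mathcal N(\mu,v)$ reweighted by $e^{-\psi}$, and put $h=-(\log\mathbb Ee^{-\psi(m)})'$. Differentiating either the weight or the Gaussian density gives

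$$
h=\langle\psi'\rangle,\qquad \langle m\rangle=\mu-vh,\qquad \langle m\rangle'=\frac{\operatorname{Var}m}{v}>0,
$$

$$
h'=\frac{\operatorname{Cov}(m,\psi')}{v}=\langle\psi''\rangle-\operatorname{Var}\psi'>0.
$$

The Cramér–Rao inequality says $\operatorname{Var}m\ge(1/v+\langle\psi''\rangle)^{-1}$. Since $\langle m\rangle'=1-vh'$, it rearranges to $h'\le\langle\psi''\rangle\langle m\rangle'$.

First take $e^{-\psi}=\sigma'$. Then $h=a$, $\langle m\rangle=K$, $\psi'=\tanh(m/2)$ and $\psi''=(1-\psi'^2)/2$. So $0<a'\le\frac12(1-a^2)K'$. Integrating from $\mu=0$, where $a=K=0$, gives $0<a\le\tanh(K/2)$.

Now take $e^{-\psi}=\sigma(-m)$. Then $h=r$, $\langle m\rangle=k$, $\psi'=\sigma$ and $\langle\psi''\rangle=r(1-r)-\operatorname{Var}\sigma$. At $\mu=v/2$ the reweighted law is symmetric, so $k=0$ and $r=\frac12$. Integrating $0<r'\le r(1-r)k'$ from there gives (ii).

Finally, $\sigma$ is increasing and $\frac14$-Lipschitz, so $vr'=\operatorname{Cov}(m,\sigma)\ge4\operatorname{Var}\sigma$. Therefore

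$$
r'=r(1-r)-2\operatorname{Var}\sigma\ge r(1-r)-vr'/2.
$$

Since $r'=r(r-a)$, this completes (i). ∎

### A.3 A Variance Inequality

**Lemma 4.** *Let $X>1$ have density proportional to $x^{-1/2}h(x)$, with $h$ log-concave. Let $J=1-1/X$ and $q=\mathbb EJ$. Then*

$$
\operatorname{Var}J\le\frac{q^2(1-q)}{1+2q}.
$$

*Proof.* Call the density $\pi$, and let $\pi_\beta\propto x^{-1/2}e^{-\beta x}$ on $(1,\infty)$. The mean $q(\beta)$ of $J$ under $\pi_\beta$ runs continuously from $1$ to $0$ as $\beta$ runs from $0$ to $\infty$. Choose $\beta$ with $q(\beta)=q$.

Since $\log(\pi/\pi_\beta)$ is concave, $\{\pi\ge\pi_\beta\}$ is an interval. Let $J_1,J_2\in[0,1]$ be the values of $J$ at its ends. Then $\int(J-J_1)(J-J_2)(\pi-\pi_\beta)\le0$, so the variance is at least as large under $\pi_\beta$. It suffices to treat $\pi_\beta$.

Integration by parts gives $\mathbb E\varphi'(X)=\mathbb E[(\beta+\frac1{2X})\varphi(X)]$ when $\varphi(1)=0$. Taking $\varphi=1-1/x$ and $\varphi=x-1$ yields

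$$
\tfrac32\mathbb EJ^2=(\beta+\tfrac52)q-1,\qquad \mathbb EX=1+\frac{2-q}{2\beta}.
$$

By the first identity, the claim is equivalent to

$$
\beta\le\Lambda(q):=\frac{(1-q)^2(2+3q)}{2q(1+2q)}.
$$

By the second,

$$
\frac{dq}{d\beta}=-\operatorname{Cov}(J,X)=\Psi(q,\beta):=q-\frac{(1-q)(2-q)}{2\beta}.
$$

The function $\Psi$ increases in $q\in(0,1)$. Direct calculation gives

$$
\Lambda'(q)=-\frac{(1-q)(1+5q+6q^2+3q^3)}{q^2(1+2q)^2},\qquad
\Psi(q,\Lambda(q))=-\frac{q^2(2+q)}{(1-q)(2+3q)}.
$$

The product of these two expressions is

$$
1-\frac{3q^2(1-q^2)}{(2+3q)(1+2q)^2}<1.
$$

So the decreasing function $\bar q=\Lambda^{-1}$ satisfies $d\bar q/d\beta<\Psi(\bar q,\beta)$. If $q>\bar q$ at some $\beta$, then $q-\bar q$ increases from there on. This is impossible, since both tend to $0$. Hence $q\le\bar q$, which is the claim. ∎

### A.4 Second-Order Bounds

**Lemma 5.** *For $\mu,v>0$,*

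$$
0\le\delta\le a,\qquad \delta\mu(\mu+K)\le K^2(\mu+2\delta).
$$

*Proof.* The logistic density $\sigma'$ has characteristic function $\prod_{l\ge1}(1+t^2/l^2)^{-1}$. It is therefore the density of $\sqrt T\,G$, where $T=\sum_l2E_l/l^2$ and the $E_l$ are independent standard exponentials. Log-concavity is preserved by convolution and by nondegenerate weak limits [16], so $T$ has a log-concave density. We have

$$
f=\mathbb E\Big[(2\pi(v+T))^{-1/2}e^{-\mu^2/(2(v+T))}\Big].\tag{7}
$$

Reweight the law of $T$ by this integrand. Then $X=1+T/v$ satisfies the hypothesis of Lemma 4. Differentiating Eq. 7 gives

$$
a=\frac{\mu(1-q)}v,\qquad a-\mu a'=\frac{\mu^3\operatorname{Var}J}{v^2}.
$$

Thus $q=K/\mu$ and $\delta=\mu\operatorname{Var}J/(1-q)^2\ge0$. Lemma 4 gives $\delta(1+q-2q^2)\le\mu q^2$, which is the last claim.

It remains to prove $\delta\le a$, that is, $\Theta:=\mu a'-a+a^3\ge0$. The heat equation for $f$ gives Burgers' equation $\partial_va=\frac12a''-aa'$. From it,

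$$
\partial_v\Theta-\tfrac12\Theta''+\Big(a+\frac1\mu\Big)\Theta'=a'\Big(1+\frac{3a}\mu\Big)(a^3-\Theta).\tag{8}
$$

Consider the strip $\mu\ge0$, $0\le v\le v_0$.

- At $\mu=0$, we have $\Theta=0$.
- At $v=0$, we have $a=\tanh(\mu/2)$ and $\Theta=(1-a^2)(\mu/2-a)\ge0$.
- As $\mu\to\infty$, we have $\Theta\ge-a(1-a^2)\to0$ uniformly. Indeed $1-a=2\mathbb E[\sigma'(m)\sigma(-m)]/f\le8e^{-\mu+2v+\sqrt v}$.

If $\Theta$ were negative somewhere, it would attain a negative minimum with $\mu,v>0$. At that point the left side of Eq. 8 is at most zero and the right side is positive, a contradiction. ∎

### A.5 Lemma 2: The Logistic-Normal Inequality

Put $\eta=\mu(r-a)/a>0$. After division by $a$, Eq. 4 says $\delta<\eta+k^2/g$. Suppose instead that

$$
k^2\le(\delta-\eta)(\mu+R).\tag{9}
$$

Then $\delta\ge\eta$. Lemma 3 gives $\mu=K+va\ge(2+v)a$ and $0<k<K$. Together, Lemmas 3 and 5 give

$$
\delta\le a\le\tanh(K/2),\qquad \eta\ge2(1-r)\ge2\sigma(-K).\tag{10}
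$$

Write $\chi=\mu/\delta$ and $\zeta=K/\delta$. Then $\zeta\ge\zeta_0:=K\coth(K/2)\ge2$.

*Step 1: an upper bound on $\chi$.* Lemma 5 says

$$
\chi+(\zeta-2)\frac{\chi}{\chi+2}\le\zeta^2.
$$

Let $\chi_0=\zeta^2-\frac23(\zeta-2)$, which is at least $4$. If $\chi>\chi_0$, then $\chi/(\chi+2)>\frac23$ and the displayed inequality fails. So $\chi\le\chi_0$.

*Step 2: using Eq. 9.* With $q=K/\mu$, we have $K-k=v(r-a)=(1-q)\eta$. Hence

$$
K^2-k^2\le2\mu q(1-q)\eta\le\mu\eta/2.
$$

Since $r\ge1-\eta/2$ and $\eta\le\delta<1$,

$$
(\delta-\eta)R\le\frac{\delta(1-\eta)}{1-\eta/2}\le\delta(1-\eta/2).
$$

Eq. 9 now gives $K^2\le\mu(\delta-\eta/2)+\delta(1-\eta/2)$. Divide by $\delta$ and use $\chi\le\chi_0$ to obtain

$$
\tfrac23(K-2\delta)+\tfrac\eta2\big(\zeta^2-\tfrac23\zeta+\tfrac73\big)\le1.
$$

The quadratic in $\zeta$ is positive and increasing for $\zeta\ge2$. Insert Eq. 10, using $\tanh(K/2)=1-2\sigma(-K)$. The result is

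$$
3\zeta_0^2-2\zeta_0+15\le(7-2K)(1+e^K).\tag{11}
$$

*Step 3: Eq. 11 is false.* From $\sinh x\le xe^{x^2/6}$ we get $x^2\coth^2x\ge1+\frac23x^2$. So $\zeta_0^2\ge4+\frac23K^2$. Since $2\zeta_0\le2+\zeta_0^2/2$, the left side of Eq. 11 is at least $23+\frac53K^2$.

For $K\ge3$ the right side is decreasing, so it is at most $1+e^3<23$.

For $K<3$, expand $(7-2K)e^K=\sum_l(7-2l)K^l/l!$ and drop the terms with $l\ge5$, which are negative. The right side is then at most

$$
14+3K+\tfrac32K^2+\tfrac16K^3-\tfrac1{24}K^4.
$$

The left side exceeds this by at least $9-3K+K^2(K-2)^2/24>0$. This contradiction proves the lemma. ∎

### A.6 Thm. 1: Threshold Law

All quantities are evaluated at the optimum. By Lemmas 1 and 3, we have $k>0$, $\mu>v/2$ and $R<1/a$.

*Reduction to a two-dimensional form.* By Eq. 6, the Hessian of Eq. 1 is $H=D+WCW^\top$, where

$$
D=\operatorname{diag}(f+p_j),\qquad W=[\,b\ \ w\,],\qquad C=\begin{pmatrix}0&f'\\f'&f''\end{pmatrix}.
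$$

The implicit function theorem gives

$$
\frac{\partial z_j^*}{\partial s_i^2}=\frac{\lambda z_i^*}{s_i^4}\,(H^{-1})_{ji}.\tag{12}
$$

Let $N=C^{-1}+W^\top D^{-1}W$. The operator $D^{-1/2}HD^{-1/2}$ is positive definite and differs from the identity by rank at most two. In finite or infinite dimension, it follows that

$$
\det C\,\det N=\det(D^{-1/2}HD^{-1/2})>0.
$$

Since $\det C=-f'^2<0$, we have $\det N<0$. Woodbury's identity gives

$$
H^{-1}=D^{-1}-D^{-1}WN^{-1}W^\top D^{-1}.
$$

Put

$$
u_j=\frac f{f+p_j}\in(0,1),\qquad \rho_j=\frac{w_j}{b_j}=gu_j-\mu\in(-\mu,R).
$$

Row $j$ of $W$ is $b_j(1,\rho_j)$. So for $i\ne j$, Eq. 12 has the sign of $Q(\rho_i,\rho_j)$, where $Q(x,\tilde x)=(1,x)\operatorname{adj}(fN)(1,\tilde x)^\top$. Explicitly,

$$
Q(x,\tilde x)=\sum_lb_l^2u_l(\rho_l-x)(\rho_l-\tilde x)+\frac{x+\tilde x}a-\Big(1-\frac{a'}{a^2}\Big)x\tilde x.\tag{13}
$$

From $z_l^*=gb_lu_l$ we obtain

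$$
\sum b_l^2u_l=\frac\mu g,\quad \sum b_l^2u_l\rho_l=\frac vg,\quad
\sum b_l^2u_l(1-u_l)=\frac{Rk}{g^2},\quad \sum b_l^2(1-u_l)\le\frac Rg.\tag{14}
$$

*Strong with strong.* For $0\le x\le R$,

$$
Q(x,x)\ge\sum_lb_l^2u_l(\rho_l-x)^2+x(2/a-x)>0.\tag{15}
$$

At $x=0$, strictness follows from $v>0$ and the second identity in Eq. 14.

*Weak with weak.* Using $u_l<1$ and $\mu a'\le a$,

$$
Q(-\mu,-\mu)=g^2\sum_lb_l^2u_l^3-\frac{2\mu}a-\mu^2+\frac{\mu^2a'}{a^2}<\mu\Big(R-\frac1a\Big)<0.
$$

*Strong with weak.* Cauchy–Schwarz with weights $b_l^2(1-u_l)$ and Eq. 14 give $g^2\sum_lb_l^2u_l^2(1-u_l)\ge Rk^2/g$. Therefore

$$
Q(R,-\mu)\le\frac Ra\Big[1-\frac{\mu a'}a-\mu(r-a)-\frac{ak^2}g\Big]<0,
$$

by Lemma 2.

*The two levels.* Write $Q_{00}=Q(-\mu,-\mu)$, $Q_{01}=Q(R,-\mu)$ and $Q_{11}=Q(R,R)$. We have $\rho_j=(1-u_j)(-\mu)+u_jR$ and $u_j/(1-u_j)=fs_j^2/\lambda$. Since $Q$ is symmetric and affine in each argument, $Q(\rho_i,\rho_j)$ is a positive multiple of

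$$
s_i^2s_j^2-\tau_-(s_i^2+s_j^2)-B,\tag{16}
$$

where

$$
\tau_-=-\frac{\lambda Q_{01}}{fQ_{11}}>0,\qquad B=-\frac{\lambda^2Q_{00}}{f^2Q_{11}}>0.
$$

Setting $\tau_+=\tau_-+\sqrt{\tau_-^2+B}>2\tau_-$ proves Eq. 3.

*Bounds on $\tau_+$.* The value $\rho=0$ corresponds to the squared strength $s_0^2=\lambda\mu/F$. Since $Q(0,0)>0$, we have $\tau_+<s_0^2$.

The function $u(x)=fx/(fx+\lambda)$ is increasing and concave, with $u(0)=0$. By Eq. 14 and Jensen's inequality,

$$
u(s_0^2)=\sum_lb_l^2u(s_l^2)\le u(\|\bar\phi\|^2).
$$

So $s_0^2\le\|\bar\phi\|^2$.

If $\|b\|<1$, Cauchy–Schwarz and $v<2\mu$ give

$$
\mu^2\le\mathrm{snr}\cdot v,\qquad \mu<2\,\mathrm{snr},\qquad v<4\,\mathrm{snr}.\tag{17}
$$

Also $F=\mathbb P(\sqrt{v+T}\,G>\mu)\ge\varepsilon$. Hence $s_0^2<2\lambda\,\mathrm{snr}/\varepsilon$.

*Monotonicity of $c$.* We have

$$
\partial_\mu c=\mu f',\qquad \partial_vc=\tfrac12(\mu f''-f').\tag{18}
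$$

With $d\mu=b\cdot dz$ and $dv=2w\cdot dz$, this reads $dc=-(1,-\mu)\,CW^\top dz$. Woodbury's identity gives $CW^\top H^{-1}=N^{-1}W^\top D^{-1}$. By Eq. 12, $dc/ds_i^2$ therefore has the sign of

$$
Q(-\mu,\rho_i)=(1-u_i)Q_{00}+u_iQ_{01}<0.\qquad∎
$$

### A.7 Cor. 1: Threshold Graphs

Eq. 16 is negative exactly when

$$
\Big(1+\frac B{\tau_-s_i^2}\Big)\Big(1+\frac B{\tau_-s_j^2}\Big)>1+\frac B{\tau_-^2}.
$$

Taking logarithms gives threshold weights.

Now let $\lambda\to\infty$ with finitely many features. Then $z_j^*\sim b_js_j^2/(2\lambda)$, so $\mu,v\to0$ and $\rho_j/\mu\to s_j^2/\|\bar\phi\|^2-1$. Both $a/\mu$ and $a'$ tend to $\frac12$. By Eq. 13,

$$
Q(\rho_i,\rho_j)\to2\Big(\frac{s_i^2s_j^2}{\|\bar\phi\|^4}-1\Big),
$$

which proves Eq. 5.

Conversely, take a threshold graph. Lower its weights slightly so that no pair sums to zero. We may assume that some weight is negative. This is automatic unless the graph is complete, and then we use $(-1,2,\dots,2)$.

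Put $s_j=e^{-\omega_j}$. Since some $s_j>1$, there is a positive vector $b$ with $\|b\|<1$ and $\sum_jb_j^2s_j^2=1$. By Eq. 5, this problem has the given starvation graph for large $\lambda$. ∎

### A.8 Thm. 2: Depth

Since $f<\frac14$, Eq. 2 gives

$$
2c<\frac{z_j^*}{z_j^{\rm sq}}=2c\,\frac{1/4+p_j}{f+p_j}<\frac g2.\tag{19}
$$

The upper bound follows from $R<2$ and $\mu<2\,\mathrm{snr}$.

For the lower bound, $c$ decreases in $\mu>0$ by Eq. 18. So Eq. 17 gives $c(\mu,v)\ge c(\sqrt{\mathrm{snr}\cdot v},v)$. Along the curve $\mu=\sqrt{\mathrm{snr}\cdot v}$, Eq. 18 and the identity $vf''=\mathbb E[(m-\mu)\sigma''(m)]$ give

$$
\frac{dc}{dv}=\frac12\,\mathbb E\Big[\Big(\frac{\mu m}v-1\Big)\sigma''(m)\Big].
$$

Pair $m>0$ with $-m$, and put $x=\mu m/v$. The pair contributes a positive multiple of $\sigma''(m)(x\cosh x-\sinh x)$, which is negative. So $c$ strictly decreases along the curve, and

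$$
c(\mu,v)>c(2\,\mathrm{snr},4\,\mathrm{snr}).
$$

At the latter point, $R=2$ and $f=\mathrm{mmse}/4$. Hence $2c=(1+\mathrm{snr})\,\mathrm{mmse}$ there.

For sharpness, take two features with $\|b\|$ fixed, and let $b_2\to0$, $p_1\to0$ and $p_2\to\infty$. By strict convexity, the optimum converges to the unpenalized optimum of feature 1 alone. This is $z_1=2\|b\|/(1-\|b\|^2)$, where $(\mu,v)=(2\,\mathrm{snr},4\,\mathrm{snr})$. By Eq. 19, feature 2 approaches the lower constant and feature 1 approaches the upper one.

The asymptotic form of the lower constant follows from

$$
\mathrm{mmse}=e^{-\mathrm{snr}/2}\,\mathbb E\operatorname{sech}(\sqrt{\mathrm{snr}}\,G)\sim\pi\varepsilon,\qquad \mathrm{snr}\sim2\log(1/\varepsilon).\qquad∎
$$

### A.9 Thm. 3: Spectral Decoupling

The objective is Eq. 1 with squared strengths $\tilde s_j^2=\lambda s_j^2/(\lambda+\nu s_j^2)$. These strictly increase with $s_j^2$ and stay below $\lambda/\nu$.

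(a) If $\nu s_j^2\ge\lambda\,\mathrm{snr}$, then $\tilde s_j^2\ge\|b\|^2\lambda/\nu>\sum_lb_l^2\tilde s_l^2$. Apply Thm. 1.

(b) As in Eq. 19, the ratio exceeds $2c$. Also

$$
\mu=c\sum_l\frac{b_l^2}{f+\nu+p_l}<\frac c{f+\nu},
$$

which says $\nu\mu<F$. Let $\hat\mu(v)$ be the unique root of $F(\mu,v)=\nu\mu$. Then $\mu<\hat\mu(v)$, so $c(\mu,v)>c(\hat\mu(v),v)$.

Along the curve $\mu=\hat\mu(v)$,

$$
0<\frac{d\hat\mu}{dv}=\frac{af}{2(f+\nu)}<\frac a2.
$$

Eq. 18 and Lemma 5 give $\partial_\mu c=-\mu af$ and $\partial_vc=\frac12a^2f(\mu+\delta)\ge\frac12\mu a^2f$. So $c$ increases along the curve, and

$$
c(\mu,v)>c(m_\nu,0)=\sigma(-m_\nu)\big(1+m_\nu\sigma(m_\nu)\big).
$$

For sharpness, take two features with $b_1\to1$, $p_1\to0$ and $p_2\to\infty$. Then $(\mu,v)\to(m_\nu,0)$, and the ratio for feature 2 tends to $2c(m_\nu,0)$. ∎

### A.10 Prop. 1: Finite Training Sets

Eq. 12 does not use Gaussianity, so it also holds for the empirical distribution. In parameter coordinates it reads

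$$
\frac{\partial z_j^*}{\partial s_i^2}=\frac{\lambda s_j}{s_i^2}\,(V_i\cdot\theta^*)\,\big(V_j\cdot\mathcal H^{-1}V_i\big),\qquad
\mathcal H=\mathbb E\big[\ell''(y\,\theta^*\!\cdot\phi)\,\phi\phi^\top\big]+\lambda I .
$$

We apply the strong law of large numbers in Hilbert space to each factor.

The empirical second-moment operator converges in Hilbert–Schmidt norm, so its simple eigenvalues and their eigenvectors converge. The orientations eventually agree, because the empirical mean converges and $b_i,b_j>0$.

By strong convexity, the distance from the empirical optimum to $\theta^*$ is at most $\lambda^{-1}$ times the norm of the empirical objective's gradient at $\theta^*$. That norm tends to zero.

Finally, $\ell''$ is bounded and Lipschitz, and $\mathbb E\|\phi\|^3<\infty$. So the empirical Hessians at the empirical optima converge to $\mathcal H$ in operator norm. All of them dominate $\lambda I$, so their inverses converge too. ∎
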